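# RestlessFL: An Exact Threshold for Stationarity under Byzantine-Robust Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Byzantine-robust federated learning (FL) replaces the average of client gradients with a robust aggregate. The asynchronous defense SecureAFL, for example, takes the coordinate-wise median of received and estimated updates. Its guarantee has an error floor proportional to the worst-case heterogeneity $\zeta^2$. Driving the aggregated update to zero would give a stronger guarantee, involving only the heterogeneity at the final model. We determine how small this update can be made for smooth non-convex losses. Suppose that a rule tolerates $b\ge1$ outliers among $n>2b$ clients, and let $\epsilon_*=\zeta\sqrt{b/(n-b)}$. With benign clients and exact gradients, asynchronous trimmed-mean descent reaches every level above $\epsilon_*$ in a number of rounds independent of the dimension $d$. For every level below $\epsilon_*$, every such rule and every randomized server need $2^{\Omega(d)}$ queries, once the smoothness is large enough independently of $d$. This holds with no attacker, and although a model with a small update exists. For the median and large $n$, we also prove that reaching a level $\epsilon\ll\zeta$ can take $\exp(\Omega(\zeta^2/\epsilon^2))$ queries in high dimension, even on strongly convex losses with condition number $1+O(1/\sqrt n)$.

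## 1 Introduction

In federated learning (FL) [2], a server trains a model from updates that clients compute on their own data. An asynchronous server moves the model whenever one update arrives, so slow clients do not hold up training. This complicates the defense against poisoning, because robust aggregation rules [3, 4] compare many updates at once.

SecureAFL, proposed by Gao et al. [1], addresses the difficulty in three steps. It screens the incoming update with a Lipschitz filter, estimates the updates of the other clients with L-BFGS, and takes their coordinate-wise median. Theorem 1 of [1] bounds the time-averaged squared gradient of the benign loss by

$$
\frac{4\Delta}{\eta T}+4C_{\rm med}\left(\zeta^2+\varepsilon_{\rm est}^2+\sigma^2+L^2\eta^2\tau_{\max}^2G^2\right).
$$

The last three terms in the parentheses account for estimation, noise and delay. The first, $\zeta^2$, bounds the disagreement among benign gradients over all models.

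The guarantee does not say that training settles, meaning that the aggregated update becomes small. Settling would provide a stopping rule. It would also localize the error floor: where a robust aggregate vanishes, the benign gradient is bounded by the heterogeneity at that model alone. Such a model exists whenever the rule is continuous and the losses confine training to a ball. One might hope to reach it with better estimates, smaller steps or a better filter.

In this paper, we identify the exact level below which all such improvements fail. We construct a family of federations, RestlessFL, in which clients take turns dissenting along a hidden curve of exponential length. Our contributions are as follows.

- For smooth non-convex losses, reducing the aggregated update to $(1-\delta)\zeta\sqrt{b/(n-b)}$ takes $2^{\Omega(d)}$ queries. The bound covers every rule that tolerates $b\ge1$ outliers and every randomized server. It requires a sufficiently large smoothness constant, independent of $d$.
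- The threshold is exact. With benign clients and exact gradients, the trimmed mean reaches every higher level at a dimension-free rate under bounded staleness. The median is the case $b=\lfloor (n-1)/2\rfloor$.
- In the same regime, no deterministic server with subexponentially many queries can guarantee a model whose error floor depends only on the heterogeneity at that model.
- For the median and large $n$, exponential hardness persists on strongly convex losses with condition number $1+O(1/\sqrt n)$. The order $1/\sqrt n$ is optimal.

## 2 Preliminaries and Related Work

**Notations:** We write $\|\cdot\|$ for Euclidean and operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $1\le b<n/2$.

| Notation | Definition |
|---|---|
| $f_i:\mathbb R^d\to\mathbb R$ | Loss of client $i\in[n]$ |
| $F_H$ | Average loss over $H\subseteq[n]$, with $F=F_{[n]}$ |
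| $\zeta_H^2(w)$ | Average of $\lVert\nabla f_i(w)-\nabla F_H(w)\rVert^2$ over $i\in H$ |
| $\Phi_A(w)$ | Aggregated update $A(\nabla f_1(w),\dots,\nabla f_n(w))$ |
| $\epsilon_*$ | The threshold $\zeta\sqrt{b/(n-b)}$ |

### 2.1 Robust Aggregation

A rule $A:(\mathbb R^d)^n\to\mathbb R^d$ *tolerates $b$ outliers with constant $\Lambda$* if

$$
\|A(x_1,\dots,x_n)-v\|\le\Lambda\max_{i\in H}\|x_i-v\| \tag{1}
$$

for all inputs, all $v\in\mathbb R^d$ and all $H$ of size $n-b$. We assume neither continuity nor symmetry.

The $(b,\kappa)$-robustness of Allouah et al. [5] requires $\|A(x)-\bar x_H\|^2\le\frac{\kappa}{n-b}\sum_{i\in H}\|x_i-\bar x_H\|^2$, where $\bar x_H$ is the mean over $H$. It implies (1) with $\Lambda=1+\sqrt\kappa$. Hence (1) covers the median, the trimmed mean, the geometric median and Krum, with or without nearest neighbor mixing [5].

We write $\mathrm{TM}$ for the trimmed mean that removes the $b$ largest and $b$ smallest values in each coordinate. A *resting point* of $A$ is a zero of $\Phi_A$. At a resting point of a $(b,\kappa)$-robust rule,

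$$
\|\nabla F_H(w)\|^2\le\kappa\,\zeta_H^2(w)\qquad\text{for every }H\text{ of size }n-b. \tag{2}
$$

### 2.2 Lower Bounds for Robust FL

Under attack, every algorithm has squared gradient error $\Omega(\zeta^2b/n)$ in the worst case [6]. Allouah et al. [5] match this order for $b/n$ bounded away from $1/2$, by returning the iterate with the smallest aggregated update. Ruan et al. [7] prove tight error bounds for robust SGD by constructing an adversarial aggregation rule. Chen et al. [8] study the bias of the median on heterogeneous data. Boudou et al. [9, 10] connect robust and other non-affine aggregation with the loss of co-coercivity and algorithmic stability.

### 2.3 Lower Bounds for Fixed Points

Hirsch, Papadimitriou and Vavasis [11] proved exponential query bounds for Brouwer fixed points by hiding a long tube. Versions with constant Euclidean accuracy appear in [12, 13], and hardness of constrained min-max optimization appears in [14]. Our construction borrows this tube idea, together with the idea of cutting a trench into a potential [15]. The argument that hides the tube follows the random-direction technique of [16].

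The rotating dissent is a smooth Condorcet cycle, in the spirit of McKelvey's theorem [17]. It is also related to Alberti's theorem [18] that a vector field agrees with a gradient outside a small set. The strongly convex construction is a variant of an imitation game [19].

### 2.4 Limitations of Existing Bounds

The lower bound of [6] rests on uncertainty about which clients are malicious. It does not constrain $\Phi_A$, which the server can evaluate. The fixed-point bounds do not realize their fields as robust aggregates of gradients. To our knowledge, no superpolynomial query bound was known for making a robust aggregate small, and no exact threshold was known.

## 3 Threat Model

**Attacker's goal and knowledge:** Our three theorems involve no attacker. Each client holds a fixed smooth loss and reports truthfully. In Corollary 2, $b$ of these clients are regarded as malicious. They are then non-adaptive data poisoners whose gradients are as Lipschitz as the benign ones.

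**Defender's goal and knowledge:** The server knows all parameters and seeks a model $\hat w$ with small $\|\Phi_A(\hat w)\|$. It may use randomness and unlimited computation. A *query* at any $w$ returns the values and all derivatives of all $n$ losses at $w$, without delay or noise. An upload reveals no more than one query. The lower bounds therefore apply to every filter, estimator and step size schedule.

## 4 The RestlessFL Construction

### 4.1 Overview

We first draw a long random curve. We then build a vector field $V$ whose norm is at least about one everywhere except near the end of the curve. This field is a gradient plus a push of size about one along the curve.

A bounded loss cannot supply that push over an exponential distance. Each client instead supplies it most of the time and repays it during a fraction $b/n$ of the time. The repayments are staggered, so $n-b$ clients nearly agree on $V$ at every model. Every robust rule must follow them.

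During repayment a client has slope about $-(n-b)/b$, while the others have slope $1$. The variance of these slopes is $(n-b)/b$, which explains the threshold.

### 4.2 The Hidden Curve

Let $Q=\lfloor e^{d/2000}\rfloor$ and $N=3Q+6$. Draw independent uniform unit vectors $u_{-2},\dots,u_{N+1}\in\mathbb R^d$. Let $\mathcal E$ be the event that $|\langle u_i,u_j\rangle|\le1/16$ for all $i\ne j$. For large $d$ this event is very likely (Lemma 5). If it fails, we use a fixed tuple for which it holds.

Let $B(t)=\exp(-1/(4-t^2))$ for $|t|<2$, and $B(t)=0$ otherwise. Let $p(t)$ be the sequence $(B(t-j))_{j\in\mathbb Z}$, normalized to unit length. Fix a smooth nondecreasing function $r$ with $r(t)=t$ for $t\le1/2$ and $r(t)=1$ for $t\ge2$. With $Ux=\sum_jx_ju_j$, define

$$
q(t)=\frac{Up(t)}{\|Up(t)\|},\qquad \gamma(t)=r(t)q(t),\qquad t\in[-1/2,N].
$$

Let $\Gamma:[s_-,s_+]\to\mathbb R^d$ be the arclength parametrization of $\gamma$ with $\Gamma(0)=\gamma(0)=0$. Then $s_-\le-1/2$. The norm $\|\Gamma(s)\|$ is at most $1$, decreases for $s<0$, and is nondecreasing for $s>0$.

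Let $\omega>0$ be small, and let $\rho(w)$ be the distance from $w$ to the curve. When $\rho(w)<5\omega$, let $s(w)$ be the parameter of the nearest point. Lemma 2 shows that it is unique.

### 4.3 The Majority Field

Fix three smooth functions:

- $\xi:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
- $\chi:[0,\infty)\to[0,1]$ is nonincreasing. It equals $1$ near $0$, equals $1-x/3$ on $[1,2]$, and vanishes on $[3,\infty)$.
- $a:[0,\infty)\to[-1,1]$ equals $-1$ on $[0,1]$, equals $1$ on $[2,3]$, and vanishes on $[4,\infty)$.

The cutoff $\ell(s)=\xi(12s+4)\,\xi(6(s_+-s)-2)$ vanishes near both ends of the curve and equals $1$ on $[-1/4,s_+-1/2]$. Put $D(s)=\xi(s/\omega^2)\|\Gamma(s)\|^2$ and $K=4/\omega$. Define

$$
h=\tfrac12\|w\|^2-\ell(s)D(s)\chi(\rho/\omega),\qquad
\alpha=\ell(s)\,a(\rho/\omega),\qquad
V=K\nabla h+\alpha\nabla s. \tag{3}
$$

Every term containing $\ell$ is compactly supported in the open tube $\mathcal T=\{\rho<5\omega,\ s_-<s<s_+\}$, and is extended by zero outside it. The *target* is

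$$
Z=\{w:\rho(w)\le3\omega,\ s(w)\ge s_+-1/2\}.
$$

### 4.4 The Local Losses

Choose a smooth $1$-periodic function $\varphi$, supported in $(0,b/n)+\mathbb Z$, with $\int_0^1\varphi=1$ and $0\le\varphi\le(1+\omega)n/b$. The sawtooth $S(x)=\int_0^x(1-\varphi)$ is periodic and satisfies $|S|\le1$. Client $i$ holds

$$
f_i(w)=Kh(w)+\omega^2\alpha(w)\,S\!\left(\frac{s(w)}{\omega^2}+\frac in\right). \tag{4}
$$

## 5 Theoretical Performance Analysis

We use three assumptions. The first two are Assumptions 1 and 8 of [1] for a federation in which every client is benign.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** $\zeta_{[n]}^2(w)\le\zeta^2$ for all $w$, where $\zeta>0$.

**Assumption 3.** For some $\mu>0$, every $f_i(w)$ equals $\frac\mu2\|w\|^2$ when $\|w\|\ge R$.

Assumption 3 makes the search problem solvable. By (1), $\Phi_A(w)=\mu w$ on the sphere of radius $R$. Brouwer's theorem then gives a resting point for every continuous rule satisfying (1).

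**Theorem 1 (Below the threshold).** There are absolute constants $c,d_0$ with the following property. For every $\delta\in(0,1)$ and $\Lambda\ge1$, there is $M=M(\delta,\Lambda,b/n)$ such that, if $LR\ge M\zeta$ and $d\ge d_0$, some random federation satisfies Assumptions 1–3 and both statements below.

1. Consider any randomized server making at most $e^{cd}$ queries. With probability at least $1-e^{-cd}$, all its queries and its output satisfy
$$
\|\Phi_A(w)\|>(1-\delta)\,\epsilon_*,
$$
simultaneously for all rules $A$ that tolerate $b$ outliers with constant $\Lambda$.
2. Some model satisfies $\|\Phi_A(w)\|\le\delta\epsilon_*$ for all these rules.

*Proof.* See Appendix B.

For the matching upper bound, the server first collects all gradients at $w^0$. In round $t$, it holds for each client $i$ an exact gradient at a model $w^v$, where $v=v(i,t)$ and $\max(0,t-\tau)\le v\le t$. It computes

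$$
\hat g_i^t=\nabla f_i(w^v)+\mathbf H_i^t(w^t-w^v),\qquad
g^t=\mathrm{TM}(\hat g_1^t,\dots,\hat g_n^t),\qquad
w^{t+1}=w^t-\eta g^t. \tag{5}
$$

The matrices $\mathbf H_i^t$ are arbitrary Hessian estimates of norm at most $L$, and may be zero.

**Theorem 2 (Above the threshold).** Let Assumptions 1 and 2 hold, and let $\Delta=F(w^0)-\inf F<\infty$. Take $\theta\in(0,1/4]$ and $\eta=\theta/(2\sqrt nL(\tau+1))$. After $T$ rounds of (5), the server can identify an iterate $\hat w$ with

$$
\|\Phi_{\rm TM}(\hat w)\|\le\frac{1+\theta}{1-2\theta}\left(\epsilon_*+\sqrt{\frac{2\Delta}{\eta T}}\right).
$$

*Proof.* See Appendix C.

**Theorem 3 (Strongly convex losses).** There are absolute constants $c,C,n_0,m_0$ with the following property. Let $n\ge n_0$, $m\ge m_0$, $d=\lfloor n/3\rfloor m$ and $\zeta>0$. Some random federation satisfies Assumption 2, has all Hessian eigenvalues in

$$
[1-C/\sqrt n,\ 1+C/\sqrt n]\subset[1/2,3/2],
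$$

and has a resting point of the median. Yet every randomized server making at most $e^{cm}$ queries outputs a model with $\|\Phi_{\rm Med}(\hat w)\|\le c\zeta/\sqrt m$ with probability at most $e^{-cm}$.

*Proof.* See Appendix D.

The next two corollaries are proved in Appendix B.

**Corollary 1 (SecureAFL does not settle early).** Let $n\ge2b+2$, and run SecureAFL with exact uploads on the federation of Theorem 1 for $\Lambda=\sqrt n$. With probability at least $1-e^{-cd}$, the following holds in every round $1\le t\le e^{cd}-1$. If each vector entering the median is within $\varepsilon_{\rm est}$ of its client's gradient at $w^t$, then

$$
\|g^t\|>(1-\delta)\epsilon_*-\sqrt n\,\varepsilon_{\rm est}.
$$

This holds whichever uploads the filter rejects.

**Corollary 2 (The floor cannot be localized).** Fix $\kappa>0$ and $\delta\in(0,1)$. Let $d\ge d_0$, and let $LR/\zeta$ be sufficiently large in terms of $\kappa$, $\delta$ and $b/n$. For every server making at most $e^{cd}$ queries, there are a federation satisfying Assumptions 1–3 and a benign set $H$ of size $n-b$ such that

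$$
\|\nabla F_H(\hat w)\|^2>\kappa\,\zeta_H^2(\hat w)+(1-\delta)^2\epsilon_*^2
$$

with probability at least $1/(2n)$. For a deterministic server, this happens with certainty.

**Remark.** Under Assumption 3 with $w^0=0$, we have $\Delta\le LR^2/2$. Theorem 2 is therefore dimension-free on the class used in Theorem 1. Below the threshold, $\Phi_{\rm TM}$ is $\sqrt nL$-Lipschitz by Lemma 1, so searching a net of the ball reaches level $\epsilon$ with $(1+2\sqrt nLR/\epsilon)^d$ queries. For fixed parameters in the regime of Theorem 1, the query complexity is thus $2^{\Theta(d)}$. For the median of 50 clients, the default size in most experiments of [1], the threshold is $\epsilon_*^2=\frac{12}{13}\zeta^2$.

**Remark.** The order $1/\sqrt n$ in Theorem 3 is optimal. Suppose all Hessian eigenvalues lie in $[1-x,1+x]$ with $x\sqrt n<1$. By Lemma 1, the map $w\mapsto w-\Phi_{\rm Med}(w)=\mathrm{Med}_i(w-\nabla f_i(w))$ is a contraction. Iterating it converges linearly to the resting point.

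## 6 Limitations

**Scope of the lower bounds:** Theorems 1 and 3 concern the aggregated update. A server that knows all clients to be benign can use the mean to find a stationary point of $F$. Corollary 2 concerns a single returned model, and does not exclude a version of (2) averaged over the iterates.

**Scope of the exact threshold:** The matching upper bound is for the trimmed mean, including the median, with exact gradients. Other rules may have a higher threshold. For strongly convex losses we treat only the median and do not determine an exact level. The constants $d_0$, $n_0$ and $M$ are large, and we make no claim about typical datasets.

## 7 Conclusion

On smooth non-convex losses, tolerating $b$ of $n$ clients places a computational floor of $\zeta\sqrt{b/(n-b)}$ on the aggregated update, even when nobody attacks. The trimmed mean of stale gradients already approaches this floor. In the worst case, no improvement to filtering or update estimation passes it without exponentially many uploads.

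## Appendix A. Important Lemmas

Throughout, $\omega$ is below a sufficiently small absolute constant. The notation $O(x)$ denotes a scalar or vector of norm at most $Cx$.

**Lemma 1 (Trimmed mean).**

(a) $\mathrm{TM}$ satisfies (1) with $\Lambda=\sqrt n$.

(b) $\|\mathrm{TM}(x)-\mathrm{TM}(y)\|\le\sqrt n\max_i\|x_i-y_i\|$.

(c) If $\bar x$ is the mean of all inputs, then $\|\mathrm{TM}(x)-\bar x\|^2\le\frac b{n-b}\cdot\frac1n\sum_i\|x_i-\bar x\|^2$.

Parts (a) and (b) also hold for the median of any fixed set of at least $2b+1$ of the inputs.

*Proof.* In each coordinate, the output lies between the smallest and largest values indexed by $H$. Hence its squared distance to $v$ is at most $\sum_{i\in H}\|x_i-v\|^2$, which gives (a).

A scalar order statistic moves by at most the largest change in its inputs. Summing over coordinates bounds the squared change of the output by $\sum_i\|x_i-y_i\|^2$, which gives (b). Both arguments apply to the stated medians.

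Part (c) is a classical order-statistic bound (see [20]). Consider one coordinate and subtract its mean. Let $z\ge0$ be the mean of the largest $n-b$ values. The trimmed mean is at most $z$, and the other $b$ values have mean $-z(n-b)/b$. The variance is therefore at least

$$
\frac{n-b}{n}z^2+\frac bn\left(\frac{n-b}{b}\right)^2z^2=\frac{n-b}{b}z^2.
$$

Apply the same argument to the negated values, and sum over coordinates. ∎

**Lemma 2 (Geometry of the curve).** The derivatives of $\Gamma$ of each fixed order are bounded by absolute constants. In addition:

(a) $\|\Gamma(s_1)-\Gamma(s_2)\|\ge c\min(|s_1-s_2|,1)$.

(b) $|\langle\Gamma(s),\nu\rangle|\le C\|\Gamma(s)\|^2$ for every unit vector $\nu\perp\Gamma'(s)$.

(c) The nearest point is unique when $\rho<5\omega$. On $\mathcal T$, the functions $s$ and $\rho^2$ are smooth, and their derivatives of each fixed positive order are bounded by absolute constants. There $w-\Gamma(s)\perp\Gamma'(s)$ and $\nabla s=J\,\Gamma'(s)$ with $J=1+O(\omega)$. Where $\rho>0$, we have $\nabla\rho=(w-\Gamma(s))/\rho$.

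*Proof.* The function $\log B$ has negative second derivative on $(-2,2)$. So $\log(p_{j+1}(t)/p_j(t))$ has positive derivative on the interval where both entries are positive. Every $t$ lies in such an interval. Thus $p$ is injective and its derivative never vanishes.

The sequence $p(t+1)$ is a shift of $p(t)$, and $p(t_1),p(t_2)$ have disjoint supports when $|t_1-t_2|\ge4$. Compactness now gives

$$
\|p(t_1)-p(t_2)\|\ge c\min(|t_1-t_2|,1),
$$

together with absolute bounds on each derivative of $p$.

Each $p(t)$ has at most four nonzero entries. By $\mathcal E$ and Gershgorin's theorem, every $x$ with at most eight nonzero entries satisfies

$$
\tfrac34\|x\|\le\|Ux\|\le\tfrac54\|x\|. \tag{6}
$$

Hence each derivative of $q$ and of $\gamma$ is bounded by an absolute constant. For unit vectors $x,y$ and scalars $\lambda_1,\lambda_2$,

$$
\|\lambda_1x-\lambda_2y\|^2=(\lambda_1-\lambda_2)^2+\lambda_1\lambda_2\|x-y\|^2. \tag{7}
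$$

Equations (6) and (7) imply

$$
\|q(t_1)-q(t_2)\|\ge\tfrac35\|p(t_1)-p(t_2)\|. \tag{8}
$$

Let $t_1<t_2$ and $r_i=r(t_i)$. We claim that $\|\gamma(t_1)-\gamma(t_2)\|\ge c\min(t_2-t_1,1)$.

If $t_1>1/4$, then $r_1r_2\ge1/16$, and the claim follows from (7) and (8). If $t_1\le1/4$, then $r_2-r_1\ge\min(t_2-t_1,1/4)$. When $r_1r_2\ge0$, the claim follows from (7). When $r_1<0<r_2$, inequality (6) and the nonnegativity of $p$ give

$$
\|\gamma(t_1)-\gamma(t_2)\|\ge\tfrac35\max(|r_1|,r_2)\ge\tfrac3{10}(r_2-r_1).
$$

This proves the claim. In particular, the speed of $\gamma$ lies in $[c,C]$. Passing to arclength gives (a) and the derivative bounds.

Taylor expansion at $s$ gives $0=\Gamma(0)=\Gamma(s)-s\Gamma'(s)+O(s^2)$. So $|\langle\Gamma(s),\nu\rangle|\le C\min(s^2,1)$. Part (a) gives $\|\Gamma(s)\|\ge c\min(|s|,1)$, and (b) follows.

For (c), two nearest points are within $10\omega$ of each other, so their parameters differ by $O(\omega)$. Between these parameters, $s\mapsto\frac12\|w-\Gamma(s)\|^2$ has second derivative $1-\langle w-\Gamma,\Gamma''\rangle=1+O(\omega)>0$. The nearest point is therefore unique, and so it depends continuously on $w$.

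On $\mathcal T$ it solves $\langle w-\Gamma(s),\Gamma'(s)\rangle=0$. The implicit function theorem gives $\nabla s=J\Gamma'$ with $J=(1-\langle w-\Gamma,\Gamma''\rangle)^{-1}$. Also $\nabla(\rho^2)=2(w-\Gamma(s))$. Differentiating these two formulas gives the remaining bounds. ∎

The functions $\chi$ and $a$ are constant near zero, so $h$ and $\alpha$ are smooth. The derivatives of $h-\frac12\|w\|^2$ and $\alpha$ of each fixed order are bounded in terms of $\omega$ alone. Moreover, $\|\nabla\alpha\|\le C/\omega$.

**Lemma 3 (The field is large off the target).** If $w\notin Z$, then $\|V(w)\|\ge1-C\omega$.

*Proof.* We may assume $3/4\le J\le3/2$. Then $\|\alpha\nabla s\|\le3/2$ everywhere. Since the curve passes through the origin, $\|w\|\ge\rho(w)$.

*Case 1: $\rho\ge3\omega$.* Here $\nabla h=w$, so $\|V\|\ge3K\omega-3/2>1$.

*Case 2: $\rho<3\omega$ and $s\le\omega^2$.* Here $D(s)\le\omega^4$ and $|D'(s)|\le C\omega^2$. Thus $\nabla h=w+O(\omega^2)$, and

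$$
V=Kw+\alpha\nabla s+O(\omega).
$$

If $\|w\|\ge\omega$, then $\|V\|\ge4-3/2-C\omega\ge1$.

If $\|w\|<\omega$, then $\rho<\omega$ and $\|\Gamma(s)\|<2\omega$. Lemma 2(a) gives $|s|\le C\omega$, so $\alpha=-1$. Also $\langle w,\Gamma'\rangle=\langle\Gamma,\Gamma'\rangle$. This is nonpositive for $s\le0$ and at most $\omega^2$ for $0\le s\le\omega^2$. Hence $\langle V,\Gamma'\rangle\le-J+C\omega$.

*Case 3: $\rho<3\omega$ and $\omega^2<s<s_+-1/2$.* Here $\ell=1$, $D=\|\Gamma\|^2$ and $\langle\Gamma,\Gamma'\rangle\ge0$. By Lemma 2(c),

$$
\langle V,\Gamma'\rangle=K\langle\Gamma,\Gamma'\rangle\bigl(1-2J\chi(\rho/\omega)\bigr)+J\,a(\rho/\omega).
$$

If $\rho\le\omega$, then $\chi\ge2/3$ and $a=-1$, so this quantity is at most $-J$. If $\rho\ge2\omega$, then $\chi\le1/3$ and $a=1$, so it is at least $J$.

If $\omega<\rho<2\omega$, we use the unit normal $\nu=\nabla\rho$ instead. Since $\chi'=-1/3$ there, Lemma 2(b) gives

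$$
\langle V,\nu\rangle=K\left(\rho+\langle\Gamma,\nu\rangle+\frac{\|\Gamma\|^2}{3\omega}\right)\ge K\rho\ge4.
$$

These cases cover the complement of $Z$. ∎

**Lemma 4 (Rotating dissent).** The losses (4) have the following properties.

(a) At each $w$, we have $\nabla f_i(w)=V(w)+O(\omega)$ for all $i$ outside some set of $b$ cyclically consecutive clients.

(b) $\zeta_{[n]}(w)\le(1+C_0\omega)\sqrt{(n-b)/b}$ for all $w$, where $C_0$ is absolute.

(c) Each $\nabla f_i$ is $L_0$-Lipschitz, where $L_0$ depends only on $\omega$ and $b/n$. Also $f_i(w)=\frac K2\|w\|^2$ for $\|w\|\ge2$.

*Proof.* Outside $\mathcal T$, all gradients equal $V$. Inside, put $\varphi_i=\varphi(s/\omega^2+i/n)$. Since $|S|\le1$ and $\|\nabla\alpha\|\le C/\omega$,

$$
\nabla f_i=V-\varphi_i\,\alpha\nabla s+O(\omega). \tag{9}
$$

On a circle of length one, an open arc of length $b/n$ contains at most $b$ of $n$ equally spaced points, and these are consecutive. This proves (a).

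The numbers $\varphi_i$ lie in $[0,Y]$ with $Y=(1+\omega)n/b$. Their mean $\bar\varphi$ is at most $Yb/n<Y/2$. Their variance is therefore at most

$$
\bar\varphi(Y-\bar\varphi)\le\frac bn\left(1-\frac bn\right)Y^2=(1+\omega)^2\,\frac{n-b}{b}.
$$

Now (b) follows from (9) and the triangle inequality for standard deviations, using $\|\alpha\nabla s\|\le1+C\omega$ and $(n-b)/b\ge1$.

Part (c) follows from the derivative bounds above and from $\mathcal T\subset\{\|w\|<2\}$. ∎

**Lemma 5 (The target is hidden).** Let $d\ge d_0$. Suppose that a query at $w$ reveals the values and all derivatives of $h$ and $\alpha$ at $w$, and those of $s$ if $w\in\mathcal T$. For any randomized algorithm making $Q$ queries, the probability that some query or the output lies in $Z$ is at most $e^{-d/2000}$.

*Proof.* We use the spherical cap bound [21]: for a fixed unit vector $v$, a uniform unit vector $u$ and $x\in[0,1)$, we have $\Pr[\langle v,u\rangle\ge x]\le e^{-dx^2/2}$. It gives $\Pr[\mathcal E^c]\le(N+4)^2e^{-d/512}$.

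Say that $w$ *touches* $j$ if $\|w\|\le2$ and $\langle w,u_j\rangle\ge1/4$. Assume $\mathcal E$, and suppose that $w$ is within $5\omega\le1/10$ of $\gamma(t)$ for some $t\ge2$. Then $\|w\|\le2$ and $\langle w,q(t)\rangle\ge9/10$. If $w$ touched no $j$ with $|j-t|<2$, then (6) and $\sum_jp_j(t)\le2$ would give $\langle w,q(t)\rangle\le\frac43\cdot2\cdot\frac14=\frac23$. So $w$ touches such a $j$.

Now let $0\le k\le3Q$, and suppose that $w$ touches no index above $k$. Then $w$ is farther than $5\omega$ from $\gamma([k+2,N])$. By (8), the arc $\gamma([N-4,N])$ has length greater than $1/2$, and $k+2\le N-4$. It follows that $w\notin Z$. It also follows that the answer at $w$ can be computed from $\gamma|_{[-1/2,k+2]}$, with the final factor of $\ell$ set to $1$. This piece of the curve depends only on the vectors $u_j$ with $j\le k+3$.

Fix the algorithm's random bits, and count its output as query $Q+1$. Define a simulated run on the originally drawn vectors. In this run, query $i$ is answered from the initial piece just described, with $k=3(i-1)$. A fixed default answer is used if the formulas are undefined.

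In the simulated run, query $i$ is independent of all $u_j$ with $j>3(i-1)$. It touches each such $j$ with probability at most $e^{-d/128}$. If $\mathcal E$ holds and no such touch occurs, induction shows that the real and simulated runs coincide and avoid $Z$.

Since $N+4\le13Q$, the failure probability is at most

$$
2(N+4)^2e^{-d/512}\le338\,e^{d/1000-d/512}\le e^{-d/2000}
$$

for $d\ge d_0$. ∎

## Appendix B. Proofs for Theorem 1 and Its Corollaries

**Proof of Theorem 1.** Put $\lambda=\epsilon_*/(1+C_0\omega)\le\zeta$. Replace each loss in (4) by

$$
w\longmapsto\frac{\lambda R}{2}\,f_i(2w/R),
$$

whose gradient is $\lambda\nabla f_i(2w/R)$. By Lemma 4, Assumptions 2 and 3 hold. Assumption 1 holds whenever $LR\ge2L_0\zeta$.

Apply (1) with $v=\lambda V(2w/R)$ and the $n-b$ clients given by Lemma 4(a). For every rule in the statement and every $w$,

$$
\|\Phi_A(w)-\lambda V(2w/R)\|\le C\Lambda\lambda\omega. \tag{10}
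$$

By Lemma 3, whenever $2w/R\notin Z$,

$$
\|\Phi_A(w)\|\ge\lambda(1-C\omega-C\Lambda\omega).
$$

Choose $\omega$, in terms of $\delta$ and $\Lambda$, so that this bound exceeds $(1-\delta)\epsilon_*$ and the right side of (10) is at most $\delta\epsilon_*$. Set $M=2L_0$.

A query to the losses can be answered with one query of the kind in Lemma 5. That lemma proves the first statement, with $c=1/2000$.

The field $V$ is continuous and equals $Kw$ on the sphere of radius $2$. It therefore has a zero by Brouwer's theorem. Inequality (10) at the corresponding model proves the second statement. ∎

**Proof of Corollary 1.** Treat the global models $w^0,w^1,\dots$ as queries. Every upload is a gradient at one of them, so these queries suffice to simulate SecureAFL.

In each round $t\ge1$, SecureAFL takes the median of all $n$ entries, or of all entries but one. Since $n-1\ge2b+1$, Lemma 1(a) shows that each of these $n+1$ rules satisfies (1) with $\Lambda=\sqrt n$. Theorem 1 applies to all of them simultaneously. By Lemma 1(b), replacing the exact gradients with the actual entries changes the median by at most $\sqrt n\,\varepsilon_{\rm est}$. ∎

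**Proof of Corollary 2.** Use the same rescaled federation. With probability at least $1/2$, the output satisfies $2\hat w/R\notin Z$. In that case, Lemmas 3 and 4(a) give a set $H$, the complement of $b$ cyclically consecutive clients, with

$$
\|\nabla F_H(\hat w)\|\ge\lambda(1-C\omega),\qquad\zeta_H(\hat w)\le C\lambda\omega.
$$

For $\omega$ small in terms of $\kappa$ and $\delta$, these bounds imply the stated inequality.

There are $n$ possible sets $H$, and the server's view does not depend on which one is declared benign. One fixed $H$ therefore satisfies the inequality with probability at least $1/(2n)$. By averaging, the same is true for one fixed federation. For a deterministic server, that probability is either $0$ or $1$. ∎

## Appendix C. Proofs for Theorem 2

Write $\Phi^t=\Phi_{\rm TM}(w^t)$. Each estimate in (5) is within $2L\|w^t-w^v\|$ of $\nabla f_i(w^t)$. Lemma 1(b) gives

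$$
\|g^t-\Phi^t\|\le e_t:=2\sqrt nL\eta\sum_{j=\max(0,t-\tau)}^{t-1}\|g^j\|.
$$

Let $X$ be the root mean square of $\|g^t\|$ over $0\le t<T$. By Cauchy–Schwarz, the root mean square of $e_t$ is at most $2\sqrt nL\eta\tau X\le\theta X$. By Lemma 1(c) and Assumption 2,

$$
\|g^t-\nabla F(w^t)\|\le\epsilon_*+e_t.
$$

Smoothness and the identity $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$ give

$$
F(w^{t+1})\le F(w^t)-\frac\eta2\left(\|\nabla F(w^t)\|^2+(1-L\eta)\|g^t\|^2-\|g^t-\nabla F(w^t)\|^2\right).
$$

Summing over $t$ and applying Minkowski's inequality, we obtain

$$
(1-L\eta)X^2\le\frac{2\Delta}{\eta T}+(\epsilon_*+\theta X)^2.
$$

Since $L\eta\le\theta$, we have $\sqrt{1-L\eta}\ge1-\theta$. Taking square roots yields

$$
(1-2\theta)X\le\epsilon_*+\sqrt{\frac{2\Delta}{\eta T}}.
$$

The server can compute $\|g^t\|+e_t$, which is an upper bound on $\|\Phi^t\|$. Its root mean square is at most $(1+\theta)X$. The iterate that minimizes it satisfies the theorem. ∎

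## Appendix D. Proofs for Theorem 3

**A hard fixed-point map:** Build the field $V$ of Section 4 in $\mathbb R^m$. Take $\omega$ to be an absolute constant for which $\|V\|\ge1/2$ off $Z$. Put $\Psi(z)=z-V(z)/K$. This smooth map vanishes for $\|z\|\ge2$. It and its first two derivatives are bounded by an absolute constant. With $c_0=1/(2K)<1$,

$$
\|z-\Psi(z)\|\ge c_0\qquad\text{for }z\notin Z. \tag{11}
$$

**The losses:** Let $k=\lfloor n/3\rfloor$. Write $w=(w_1,\dots,w_k)$ with $w_j\in\mathbb R^m$, and let $\bar w=\frac1k\sum_jw_j$. The linear map $w\mapsto\bar w$ has norm $1/\sqrt k$.

The map $P(x)=\xi(2-\|x\|^2/k)\,x$ is the identity for $\|x\|\le\sqrt k$. It is bounded by $2\sqrt k$, its first derivative by $C$, and its second derivative by $C/\sqrt k$. Define

$$
\psi_j(w)=\langle P(w_j),\Psi(\bar w)\rangle.
$$

The product rule gives $\|\nabla\psi_j\|\le C_1$ and $\|\nabla^2\psi_j\|\le C_1/\sqrt k$, for an absolute constant $C_1$.

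Assign three distinct clients, called pivots, to each block, using each client at most once. A pivot $i$ of block $j$ holds

$$
f_i(w)=\tfrac12\|w\|^2-\psi_j(w)+\langle o_i,w\rangle.
$$

Any remaining clients hold a loss of the same form without the term $\psi_j$.

The offsets $o_i$ are defined block by block. In block $j$, they are zero for the three pivots of that block. They equal $-3C_1$ in every coordinate for $\lfloor(n-3)/2\rfloor$ other clients, and $+3C_1$ in every coordinate for the rest.

The Hessians lie in the stated range for $n\ge n_0$. Also $\|\nabla f_i(w)-w\|\le4C_1\sqrt{km}$, so Assumption 2 holds with $\zeta=4C_1\sqrt{km}$.

**The median:** In every coordinate of block $j$, the three pivots report the same value. This value lies strictly between the two offset groups and occupies the middle rank, or both middle ranks if $n$ is even. Thus block $j$ of the aggregated update is

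$$
\Phi_{{\rm Med},j}(w)=w_j-\nabla_{w_j}\psi_j(w).
$$

The map $w\mapsto w-\Phi_{\rm Med}(w)$ is continuous and bounded. It has a fixed point by Brouwer's theorem, and this is a resting point.

Suppose that $\|\Phi_{\rm Med}(w)\|\le c_0\sqrt k/2$. For large $n_0$, every block then satisfies $\|w_j\|\le\sqrt k/2+C_1<\sqrt k$. So $P$ is the identity near each $w_j$, and

$$
\Phi_{{\rm Med},j}(w)=w_j-\Psi(\bar w)-\frac1k\Psi'(\bar w)^{\!\top}w_j,
$$

where $\Psi'$ is the Jacobian. Averaging over $j$ gives

$$
\|\bar w-\Psi(\bar w)\|\le\frac{c_0}2+\frac C{\sqrt k}<c_0
$$

for large $n_0$. By (11), $\bar w\in Z$.

**The query bound:** A query to the losses at $w$ can be answered with one query at $\bar w$ of the kind in Lemma 5. A server making at most $e^{m/2000}$ queries therefore reaches the level

$$
\frac{c_0\sqrt k}2=\frac{c_0}{8C_1}\cdot\frac{\zeta}{\sqrt m}
$$

with probability at most $e^{-m/2000}$.

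Finally, the substitution $f_i(w)\mapsto\lambda^2f_i(w/\lambda)$ preserves the Hessian bounds and multiplies both $\zeta$ and this level by $\lambda$. The result therefore holds for every $\zeta>0$. ∎
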